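\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PB}{\overline{\mathbb P}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\LLA}{\mathrm{LLA}}

\begin{document}
\title{Minimax Rates for Penalized Quasi-likelihood with Informative Cluster Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
When cluster size is informative, existing penalized estimators of a marginal regression model with $n$ clusters, $p$ covariates and $s$ nonzero coefficients have error bounds of order $\sqrt{s/n}$. We replace this by a minimax rate that depends on the cluster sizes. Suppose that $L$ suitably drawn members of a cluster are independent and identically distributed given a latent cluster variable; $L=1$ is always admissible. Let $r_n(k)$ be the positive root of $r^2=E\min\{r,k/(nL)\}$. We assume nondegenerate, conditionally sub-Gaussian covariates, a moment bound on the conditional error variance, a smooth Lipschitz link, and bounded $\|\beta^*\|_2$ if the link flattens. We also require $\log p=o(n)$ and $s\,r_n(\log p)^2\to0$. If the signals dominate $n^{-1/2}+r_n(\log p)+s\,r_n(\log p)^2/\log p$, a clipped penalized quasi-likelihood estimator selects the true model and has error $O_p\{n^{-1/2}+r_n(s)\}$. This rate is minimax for every distribution of cluster sizes. The first two terms of the signal condition are necessary in order. For the identity link we remove the third, provided the two growth conditions hold with a polynomial margin.

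\section{Introduction}\label{sec1}

In a longitudinal study each subject contributes a cluster of correlated measurements. Marginal regression models for such data are usually fitted by generalized estimating equations \citep[GEE;][]{LZ}, with a penalty when there are many covariates \citep{WZQ}. The number of measurements may itself be related to the outcome, as when sicker patients return more often. Under this informative cluster size (ICS), ordinary GEE is biased for the regression of a typical member of a typical cluster.

Two remedies are standard. Within-cluster resampling (WCR), due to \citet{HSW}, fits the model to one random member of each cluster and averages many such fits. \citet{WDS} weight each observation by the inverse of its cluster size.

Both have been extended to high dimensions. \citet{MWJa} penalize the quasi-likelihood of each resample and then aggregate the fits. Their main theorem asserts selection consistency and the rate $\sqrt{s/n}$. It assumes sub-exponential errors and a smallest signal $d_n$ that dominates $\sqrt{s/n}+\sqrt{\log p/n}$. \citet{MWJb} obtain the same rate, and asymptotic normality, for a penalized weighted GEE with bounded cluster sizes and $s=o(n^{1/3})$. In both results a cluster is worth one observation as far as the rate is concerned.

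Sharper results exist without ICS. For independent data, \citet{LW} recover the support of a generalized linear model without an irrepresentable condition when $n\gtrsim s^3\log p$, and \citet{PSZ} establish oracle properties in linear models with finite variance. \citet{LCL} treat high-dimensional linear mixed models, and \citet{Ye} study covariates that act as proxies for cluster effects. The harmonic mean of the cluster sizes enters the nonparametric rates of \citet{CY} and \citet{Li26}, where the sizes are not informative. Under ICS a new trade-off appears. Small clusters are noisy, yet giving them less weight changes the estimand.

This paper resolves that trade-off. Let $L$ be the number of conditionally independent members drawn from a cluster, and define $r_n(k)>0$ by
\begin{equation}\label{rate}
r_n(k)^2=E\min\Big\{r_n(k),\ \frac{k}{nL}\Big\}.
\end{equation}
Then $r_n(k)\le\sqrt{k/(nH)}$, where $H=1/E(L^{-1})$. Under Conditions (C1)--(C5) of Section \ref{the}, which include conditionally sub-Gaussian covariates, a Lipschitz link and $s\,r_n(\log p)^2\to0$, we obtain three improvements.

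(i) \emph{A minimax rate.} For signals as in (ii), our estimator has error $O_p\{n^{-1/2}+r_n(s)\}$. A matching lower bound holds for every law of the cluster size. With large clusters the rate can be $n^{-1/2}$ even when $s\ge n$. With unequal clusters it can beat inverse-size weighting by a power of $n$.

(ii) \emph{Weaker signals.} Selection is consistent when $d_n$ dominates $n^{-1/2}+r_n(\log p)$ plus a term that is at most $s/(nH)$. No method is uniformly consistent below a constant multiple of $n^{-1/2}+r_n(\log p)$. The two orders agree when $s=O(\sqrt nH+\sqrt{nH\log p})$. For the identity link, a refinement attains the lower order whenever $\log p$ and $s\log p/H$ are $O(n^{1-2\gamma})$ for some $\gamma>0$.

(iii) \emph{Lighter error assumptions and a computable estimator.} A bounded conditional second moment of the errors suffices, and no variance function is specified. The guarantees concern the output of $O(\log p)$ convex programs.

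Section \ref{sec2} describes the model and the estimator, and Section \ref{the} states the conditions and theorems. Section \ref{exa} works out three examples. Section \ref{discu} lists what remains open. All proofs of theorems are in the Appendix.

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $|\cdot|_\infty$ for the usual vector norms, $\|\cdot\|_2$ also for the spectral norm, and $[x]$ for the integer part. Subscripts by index sets denote subvectors and submatrices. The vectors supported in $S$ form $\R^S$, and $1_S$ is the indicator vector of $S$. All distributions and dimensions may change with $n$. We assume $p\ge8$ and put $\ell=\log p$.

\section{Methodology}\label{sec2}
\subsection{Problem formulation}

We observe $n$ independent and identically distributed (i.i.d.) clusters. Cluster $i$ has random size $M_i\ge1$ and members $(X_{ij},Y_{ij})\in\R^p\times\R$, $j\le M_i$. Let $(X,Y)$ be a member of the first cluster chosen uniformly at random. The model is
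\begin{equation}\label{model}
E(Y\mid X)=\mu(X^T\beta^*),
\end{equation}
with $\mu$ known. This is the regression that WCR estimates, and it places no model on $E(Y\mid X,M_1)$. Put
\[
\eps=Y-\mu(X^T\beta^*),\quad S=\{j:\beta_j^*\ne0\},\quad s=|S|\ge1,\quad d_n=\min_{j\in S}|\beta_j^*|.
\]

We allow a resample to contain several members of a cluster. Fix a spacing $m_0\in\{1,2,\dots,\infty\}$ and set
\[
L_i=\max\{1,[M_i/m_0]\},\qquad L=L_1.
\]
A \emph{resample} takes from cluster $i$ the $L_i$ members with indices $z_i,z_i+m_0,z_i+2m_0,\dots$ modulo $M_i$. Here $z_i$ is drawn uniformly from $\{1,\dots,M_i\}$ by external randomization. The choice $m_0=\infty$ is ordinary WCR, and $m_0=1$ keeps every member.

\subsection{Clipped penalized quasi-likelihood estimation}

We average the objective over all resamples and penalize afterwards. Averaging an objective over resamples was used by \citet{LKS} for multilevel models. Here the average has a closed form, so no simulation is needed.

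For $k\ge1$, let $t>0$ be the unique solution of $t\sum_{i}\min(1,t/L_i)=k$, and put $\delta_i=\min(1,t/L_i)$. With $\psi(x)=\max\{-1,\min(1,x)\}$, define
\begin{equation}\label{Q}
Q_k(\beta)=\frac1{nt}\sum_{i=1}^n\frac{L_i}{M_i}\sum_{j=1}^{M_i}
\int_0^{X_{ij}^T\beta}\psi\big(\delta_i\{Y_{ij}-\mu(x)\}\big)\,dx .
\end{equation}
This function is concave when $\mu$ is increasing. A cluster with $L_i\ge t$ contributes its inverse-size weighted canonical quasi-score, with residuals clipped at $\pm L_i/t$. A smaller cluster has its residuals clipped at $\pm1$ and its weight multiplied by $L_i/t$. For $L_i\equiv1$ and $k\le n$ the clipping level is $\sqrt{n/k}$, as in \citet{Cat} and \citet{SZF}.

We use the SCAD penalty \citep{FL} with a fixed shape constant $a_0>2$. Its derivative $p_\lambda'$ takes values in $[0,\lambda]$, equals $\lambda$ on $[0,\lambda]$, and vanishes on $[a_0\lambda,\infty)$. For a concave function $F$, let $\LLA(F,\beta)$ be the result of $T=\lceil\log_2p\rceil$ steps of the local linear approximation of \citet{ZL}, started at $\beta$:
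\begin{equation}\label{lla}
\beta^{\rm new}\in\arg\max_b\Big\{F(b)-\sum_{j=1}^pp_\lambda'(|\beta_j^{\rm old}|)|b_j|\Big\}.
\end{equation}

\medskip
\noindent{\bf Algorithm 1.} The inputs are the data, $m_0$, and tuning parameters $\lambda_0$ and $\lambda$.
\begin{enumerate}
\item \emph{Initialization.} Compute $\tilde\beta\in\arg\max_\beta\{Q_\ell(\beta)-\lambda_0\|\beta\|_1\}$.
\item \emph{Selection.} Let $\hat S$ be the support of $\LLA(Q_\ell,\tilde\beta)$.
\item \emph{Refitting.} Let $\hat\beta$ maximize $Q_{|\hat S|}$ over $\R^{\hat S}$.
\end{enumerate}
Any maximizer may be used. If none exists, or if $\hat S$ is empty, we return zero. The value of $k$ changes in Step 3 because selection and estimation balance bias and variance differently.

\subsection{A refinement for the identity link}

For $\mu(x)=x$ we also consider a version that evaluates each score on fresh clusters. Reusing the curvature of one subsample is an idea from distributed estimation \citep{JLY}.

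\medskip
\noindent{\bf Algorithm 2.} The additional inputs are an integer $J$ and a bound $\bar s\ge s$. Split the clusters into folds $0,\dots,J$, each of size $[n/(J+1)]$.
\begin{enumerate}
\item On fold 0, compute $\beta^{[0]}$ by Step 1 of Algorithm 1. On the same fold, with $k=\bar s\ell$ and with $n$ read as the fold size, compute
$\hat\Gamma=(nt)^{-1}\sum_i(L_i\delta_i/M_i)\sum_jX_{ij}X_{ij}^T$.
\item For $m=1,\dots,J$, let $G_m$ be the gradient at $\beta^{[m-1]}$ of $Q_\ell$ computed on fold $m$. Set $\beta^{[m]}=\LLA(F_m,\beta^{[m-1]})$, where
\[
F_m(\beta)=G_m^T(\beta-\beta^{[m-1]})-\tfrac12(\beta-\beta^{[m-1]})^T\hat\Gamma(\beta-\beta^{[m-1]}).
\]
\item Put $\hat S=\{j:|\beta_j^{[J]}|>\lambda\}$ and refit on all clusters as in Algorithm 1.
\end{enumerate}

\section{Theoretical properties}\label{the}

Equation \eqref{rate} has a unique positive root. As shown in the Appendix,
\begin{equation}\label{rprop}
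r_n(k)\le\min\{1,\sqrt{k/(nH)}\},\qquad r_n(k)\le r_n(bk)\le\sqrt b\,r_n(k)\quad(b\ge1).
\end{equation}
Define two signal levels,
\[
\tau_n^*=n^{-1/2}+r_n(\ell),\qquad \tau_n=\tau_n^*+s\,r_n(\ell)^2/\ell .
\]
We impose the following conditions, in which $\mu$, $c_1$, $c_2$ and $c_3$ do not depend on $n$.
\begin{itemize}
\item[(C1)] There are cluster variables $U_i$, possibly unobserved, such that the pairs (cluster $i$, $U_i$) are i.i.d.\ and $L_i$ is a function of $U_i$. Given $U_i$, the $L_i$ members of a resample are i.i.d. We write $U=U_1$.
\item[(C2)] (i) Almost surely, $E[\exp\{(a^TX)^2/c_1^2\}\mid U]\le2$ for all unit vectors $a$.\\
(ii) The matrix $\Gamma=E(XX^T)$ has smallest eigenvalue at least $1/c_1$.\\
(iii) Almost surely, $E[\{E(\eps^2\mid X,U)\}^2\mid U]\le c_1$.
\item[(C3)] $0<\mu'\le c_2$, $|\mu''|\le c_2$ and $\|\beta^*\|_2\le c_3$. If $\inf\mu'>0$, then $c_3=\infty$ is allowed.
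\item[(C4)] $\ell=o(n)$ and $\sqrt s\,r_n(\ell)\to0$.
\item[(C5)] $r_n(\ell)+(ns)^{-1/2}=o(\lambda_0)$, $\sqrt s\lambda_0\to0$, $\lambda_0+n^{-1/2}=o(\lambda)$ and $\lambda=o(d_n)$.
\end{itemize}

Condition (C1) is no restriction when $m_0=\infty$, because $U_i$ may then be constant. It holds with $m_0=1$ when the members are i.i.d.\ given the cluster size and random effects, which may depend on each other in any way. The Gaussian simulation designs of \citet{MWJa} are of this kind. More generally, (C1) holds when $U_i$ includes $M_i$ and the members are conditionally identically distributed and $(m_0-1)$-dependent.

For constant $U$, Condition (C2)(i) is the usual sub-Gaussian assumption. For general $U$ it implies that $\|E(X\mid U)\|_2$ is bounded. This permits a bounded number of bounded cluster-level covariates. Part (iii) follows from a bound on either $E(\eps^2\mid X,U)$ or $E(\eps^4\mid U)$.

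Condition (C3) covers the identity, logistic and probit links. Condition (C4) holds if $\log p=o(n)$ and $s\log p=o(nH)$. Together with (C2)(ii), these take the place of the local conditions on the sample Hessian in \citet{MWJa}, and they are not implied by those conditions. Some global identifiability condition is unavoidable, since local conditions allow an inactive covariate to duplicate an active one.

Under (C4), tuning parameters satisfying (C5) exist whenever $\tau_n^*=o(d_n)$. Take $\lambda_0=w_n\{r_n(\ell)+(ns)^{-1/2}\}$ and $\lambda=w_n^2\tau_n^*$, with $w_n\to\infty$ slowly. If $\tau_n=o(d_n)$, the choice $\lambda=w_n^2\tau_n$ also meets the additional requirement of the first theorem.

\begin{theorem}\label{T1}
Suppose that (C1)--(C5) hold and $\tau_n=o(\lambda)$. Then Algorithm 1 satisfies $P(\hat S=S)\to1$.
\end{theorem}

\begin{theorem}\label{T2}
Under the conditions of Theorem \ref{T1}, Algorithm 1 satisfies
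\begin{equation}\label{main}
\|\hat\beta-\beta^*\|_2=O_p\{n^{-1/2}+r_n(s)\}.
\end{equation}
In particular, the error is $O_p\{n^{-1/2}+\sqrt{s/(nH)}\}$.
\end{theorem}

The term $n^{-1/2}$ carries no dimension factor. The reason is that the between-cluster part $E(X\eps\mid U)$ of the score has bounded Euclidean norm, however large $p$ is. The dimension enters only through the within-cluster noise and the bias accepted to reduce it.

For the identity link, the last term of $\tau_n$ can be removed.

\begin{theorem}\label{T3}
Let $\mu(x)=x$ and suppose that (C1)--(C5) hold. Suppose also that $\bar s\ge s$ and
$\sqrt{\bar s}\,r_n(\ell)+\sqrt{\ell/n}=O(n^{-\gamma})$ for a fixed $\gamma>0$. Then, for any fixed integer $J\ge1/(2\gamma)$, Algorithm 2 satisfies $P(\hat S=S)\to1$ and \eqref{main}.
\end{theorem}

We turn to optimality. Fix $\mu$, the spacing $m_0$ and an arbitrary law of $M_1$. Let $\mathcal F(s,d)$ consist of the distributions with this size law that satisfy \eqref{model} and (C1)--(C3), with $|S|=s$ and $d_n\ge d$. The preceding theorems allow arbitrary sequences of distributions, so they hold uniformly over such classes.

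\begin{theorem}\label{T4}
Let $s\le p/2$, $d>0$ and $\sqrt s\,d+1\le c_3$, and let $c_1$ be sufficiently large in terms of $c_2$. There is $c>0$, depending only on $c_2$, such that the following hold for every $n$.
\begin{itemize}
\item[(i)] If $d\le c\tau_n^*$, then $\inf_{\hat S}\sup_{\mathcal F(s,d)}P(\hat S\ne S)\ge1/5$.
\item[(ii)] Even if $S$ is known,
\[
\inf_{\hat\beta}\sup_{\mathcal F(s,d)}P\big[\|\hat\beta-\beta^*\|_2\ge c\{n^{-1/2}+r_n(s)\}\big]\ge1/5 .
\]
\end{itemize}
\end{theorem}

Thus \eqref{main} is the minimax rate. By \eqref{rprop},
\[
\tau_n-\tau_n^*\le\min\Big\{\frac{s}{nH},\ \frac{s\,r_n(\ell)}{\sqrt{nH\ell}}\Big\}.
\]
The signal condition of Theorem \ref{T1} therefore has the optimal order when $s=O(\sqrt nH+\sqrt{nH\ell})$. That of Theorem \ref{T3} has the optimal order throughout its range.

We make two comparisons with \citet{MWJa}. First, if $\|\beta^*\|_2$ is bounded, then $sd_n^2=O(1)$, and their signal condition forces $s^2+s\log p=o(n)$. Throughout that range (C4) holds and $\tau_n\asymp\tau_n^*$.

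Second, the rate in their Theorem 2 needs a correction. Their aggregate soft-thresholds the average of the resampled fits, at levels assumed to dominate $\sqrt{s/n}$ and to be $o(d_n)$. For a fixed number of resamples, their Theorem 1 places that average within $O_p(\sqrt{s/n})$ of $\beta^*$. Each active coordinate of the aggregate then has an error of the order of its threshold, which dominates $\sqrt{s/n}$. Refitting avoids this bias.

\section{Examples}\label{exa}

The following comparisons are analytic. We assume (C1)--(C3) throughout.

\begin{example}[Arbitrary dependence]
Take $m_0=\infty$ and $U$ constant, so that $r_n(k)=\sqrt{k/n}$ for $k\le n$. If $s\log p=o(n)$, we obtain selection consistency and the rate $\sqrt{s/n}$ whenever $d_n$ dominates $\sqrt{\log p/n}+s/n$. Even with no assumption on within-cluster dependence, the term $\sqrt{s/n}$ in the earlier signal condition is replaced by its square, and exponential moments of the errors are not needed.
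\end{example}

\begin{example}[Comparable sizes]
Let $m_0=1$ and $m\le M_i\le2m$. For $k\le nm/2$, substitution in \eqref{rate} gives $r_n(k)=\sqrt{k/(nH)}$. Under (C4) and the signal condition, the minimax rate is $n^{-1/2}+\sqrt{s/(nm)}$. This improves on $\sqrt{s/n}$ by a factor of order $\sqrt{\min(s,m)}$.
\end{example}

\begin{example}[A few singletons]
Let $\mu(x)=x$, $m_0=1$, $s=n$ and $p=n^2$. Let $M_i=1$ with probability $n^{-1/2}$ and $M_i=n$ otherwise. Then $H\asymp\sqrt n$, (C4) holds, and $\tau_n\asymp n^{-1/2}$. Equation \eqref{rate} gives $r_n(s)^2\le n^{-1/2}r_n(s)+n^{-1}$, so $r_n(s)\le2n^{-1/2}$. If $\sqrt nd_n\to\infty$, Algorithm 1 estimates all $n$ coefficients with total error $O_p(n^{-1/2})$.

Compare inverse-size weighted least squares on the true support, when all covariates and errors are independent standard normal. Given the sizes and errors, its score at $\beta^*$ is $N(0,\sigma^2I_n)$, where
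\[
\sigma^2\ge n^{-2}\sum_{i:M_i=1}(Y_{i1}-X_{i1}^T\beta^*)^2=\{1+o_p(1)\}n^{-3/2}.
\]
Its Gram matrix is $n^{-1}A_1^TA_1+n^{-2}A_2^TA_2$. The matrices $A_1$ and $A_2$ are standard Gaussian, with $n$ columns and at most $n$ and $n^2$ rows, so the Gram matrix has spectral norm $O_p(1)$. The error is at least the norm of the score divided by this spectral norm, and hence is at least of order $n^{-1/4}$. So neither inverse-size weighting nor the rate $\sqrt{s/(nH)}$ is optimal in general.
\end{example}

\section{Discussion}\label{discu}

Under our conditions a single function measures the information in clusters of informative size. Apart from the common term $n^{-1/2}$, the value $r_n(s)$ governs estimation, and $r_n(\log p)$ governs selection in the ranges given after Theorem \ref{T4}. If $L$ is bounded, then $r_n(s)\asymp\sqrt{s/n}$ for $s\le n$, so no faster estimation rate is possible.

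Several questions remain. We have not determined whether the last term of $\tau_n$ is needed for nonlinear links when it dominates. The lower bounds use continuous responses with an unspecified variance function, and are not claimed for the subclass of binary responses. Condition (C3) excludes the unrestricted log link. Finally, $m_0$ is taken as known, and we have not studied data-driven choices of $\lambda_0$ and $\lambda$ or finite-sample performance.

\appendix
\section{Appendix: Proofs}

Constants $c$ and $C$ depend only on $\mu,c_1,c_2,c_3$, and on $J$ in the proof of Theorem \ref{T3}. We abbreviate ``with probability tending to one'' to w.h.p.

\subsection{Preliminaries}

Put $D(x)=E\min(1,x/L)$. Equation \eqref{rate} says that $t_k=k/\{nr_n(k)\}$ satisfies $r_n(k)=D(t_k)$, or equivalently $nt_kD(t_k)=k$. The function $xD(x)$ increases strictly and continuously from $0$ to $\infty$. Hence $t_k$ exists, is unique, and increases with $k$. Since $D(x)$ is nondecreasing and $D(x)/x$ is nonincreasing, $r_n(k)$ is nondecreasing and $r_n(k)^2/k=D(t_k)/(nt_k)$ is nonincreasing. This gives the second part of \eqref{rprop}. The first part is immediate from \eqref{rate}.

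Fix $k$ and put $\hat r=n^{-1}\sum_i\delta_i$. Then
\begin{equation}\label{ids}
\frac1{nt}=\frac{\hat r}{k},\qquad\sum_iL_i\delta_i^2\le t\sum_i\delta_i=k,\qquad E\hat r\le2r_n(k).
\end{equation}
For the last bound, $t\ge t_k$ gives $\hat r\le r_n(k)$. If $t<t_k$, then $\hat r\le n^{-1}\sum_i\min(1,t_k/L_i)$, which has mean $r_n(k)$.

Let $\cU=\sigma(U_1,\dots,U_n)$, so that $t$ and the $\delta_i$ are $\cU$-measurable. Write $E_\cU$ and $\|\cdot\|_{q,\cU}$ for the conditional expectation and conditional $L^q$ norm. Let $E_i$ denote expectation under the law of $(X,Y)$ given $U=U_i$. For functions $f=(f_i)$ that may depend on $\cU$, put
\[
\PP f=\frac1{nt}\sum_i\frac{L_i}{M_i}\sum_{j=1}^{M_i}f_i(X_{ij},Y_{ij}),\qquad
\PB f=\frac1{nt}\sum_iL_iE_if_i .
\]
Let $(X_{ij}',Y_{ij}')$, $j\le L_i$, be one resample. Then $\PP f$ is the conditional mean, given the data and $\cU$, of $(nt)^{-1}\sum_i\sum_{j\le L_i}f_i(X_{ij}',Y_{ij}')$. By Jensen's inequality, it suffices to bound conditional moments of $\sup_f|(\PP-\PB)f|$ for one resample. Its terms are independent given $\cU$ by (C1). We use this reduction throughout.

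We also use three standard inequalities.
\begin{itemize}
\item \emph{Bernstein.} If independent $\xi_j$ satisfy $\sum_jE|\xi_j|^m\le kC^mm!$ for all integers $m\ge2$, their centered sum has $L^q$ norm at most $C'(\sqrt{qk}+q)$ for $q\ge2$ \citep[Chapter 2]{BLM}.
\item \emph{Symmetrization and contraction.} For $q\ge1$, the $L^q$ norm of the supremum of absolute centered independent sums is at most twice that of the corresponding Rademacher sums. Applying $b$-Lipschitz maps that vanish at zero to the terms of the latter increases the norm by a factor of at most $2b$ \citep[Lemma 6.3 and Theorem 4.12]{LT}.
\item \emph{Matrix Hoeffding.} An average of $n$ independent centered symmetric $p\times p$ matrices, each of spectral norm at most $C$, has norm above $x$ with probability at most $2p\exp(-cnx^2)$ \citep{Tr}.
\end{itemize}

For $u\in\R^p$ put $\eps_u=Y-\mu\{X^T(\beta^*+u)\}$, and define
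\begin{gather*}
G(u)=\nabla Q_k(\beta^*+u)=\PP\{X\psi(\delta_i\eps_u)\},\qquad
\bar G(u)=\PB\{X\psi(\delta_i\eps_u)\},\qquad Z=G-\bar G,\\
g(u)=\frac1n\sum_iE_i(X\eps_u),\qquad\Gamma_n=\frac1n\sum_iE_i(XX^T),\\
\Sigma=\frac1n\sum_iE_i\{\mu'(X^T\beta^*)XX^T\},\qquad
W=\frac1{nt}\sum_i\sum_{j\le L_i}\sigma_{ij}\delta_iX_{ij}',
\end{gather*}
where the $\sigma_{ij}$ are independent random signs. We have $|\eps_u|\le|\eps|+c_2|X^Tu|$. For $\|a\|_2\le1$, $\|u\|_2\le1$ and integers $m\ge0$, (C2) and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{mom}
E_i\{|a^TX|^m(1+\eps_u^2)\}\le C^{m+1}m! .
\end{equation}

\subsection{Auxiliary lemmas}

Lemmas \ref{L1}--\ref{L3} assume (C1)--(C3) and $\ell=o(n)$.

\begin{lemma}\label{L1}
For all $u$ with $\|u\|_2\le1$,
\[
\|\bar G(u)-g(u)\|_2\le C\hat r,\qquad\|g(u)-g(0)+\Sigma u\|_2\le C\|u\|_2^2 .
\]
For each such fixed $u$, $E\|g(u)-Eg(u)\|_2^2\le C/n$, and $Eg(0)=0$. Moreover $\|\Gamma_n-\Gamma\|_2=O_p(\sqrt{\ell/n})$, and w.h.p.\ the eigenvalues of $\Sigma$ lie in $[c,C]$.
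\end{lemma}

\begin{proof}
If $L_i\ge t$, then $|(L_i/t)\psi(\delta_ix)-x|=(|x|-1/\delta_i)_+\le\delta_ix^2$. If $L_i<t$, the left side is at most $|x|=\delta_i|x|$. Multiply by $|a^TX|$, apply \eqref{mom}, average over $i$, and take the supremum over unit $a$. This proves the first bound. The second follows from Taylor's formula and $E_i\{|a^TX|(X^Tu)^2\}\le C\|u\|_2^2$.

The vectors $E_i(X\eps_u)$ are i.i.d., and their norms $\sup_{\|a\|_2=1}E_i(a^TX\eps_u)$ are at most $C$. This gives the variance bound. Model \eqref{model} gives $Eg(0)=0$.

The bound on $\Gamma_n$ is the matrix Hoeffding inequality. Clearly $\|\Sigma\|_2\le C$, and the lower eigenvalue bound is immediate if $\inf\mu'>0$. Otherwise $\|\beta^*\|_2\le c_3$, and for unit $v$ the Cauchy--Schwarz and Chebyshev inequalities give
\[
v^T\Sigma v\ge(v^T\Gamma_nv-C/A)\min_{|x|\le A}\mu'(x).
\]
Take $A$ to be a large constant.
\end{proof}

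\begin{lemma}\label{L2}
Let $a$ be $\cU$-measurable with $\|a\|_2\le1$, and let $2\le q\le2k$.

(a) If $E_i|f_i|^m\le\delta_i^2C^mm!$ for all $m\ge2$, then $\|(\PP-\PB)f\|_{q,\cU}\le C'\hat r\sqrt{q/k}$. The same bound holds for $a^TW$, and for $a^TZ(u)$ at any fixed $u$ with $\|u\|_2\le1$.

(b) If $k=\ell$ and $0<R\le1$, then
\[
\Big\|\sup_{u\in\R^S,\,\|u\|_2\le R}|a^T\{Z(u)-Z(0)\}|\Big\|_{\ell,\cU}\le CR\,\hat r\sqrt{1+s/\ell}.
\]
\end{lemma}

\begin{proof}
Part (a) follows from Bernstein's inequality and \eqref{ids}. For $a^TW$ use $\delta_i^m\le\delta_i^2$. For $a^TZ(u)$ use $|\psi(\delta_i\eps_u)|^m\le\delta_i^2\eps_u^2$ and \eqref{mom}.

For (b), the difference $\psi(\delta_i\eps_u)-\psi(\delta_i\eps)$ is a $c_2\delta_i$-Lipschitz function of $X^Tu$ that vanishes at zero. Symmetrization and contraction bound the left side by $CR(\hat r/\ell)\|V\|_{\ell,\cU}$, where
\[
V=\Big\|\sum_{i,j}\sigma_{ij}\xi_{ij}(X_{ij}')_S\Big\|_2,\qquad\xi_{ij}=\delta_ia^TX_{ij}' .
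\]
Fix a unit vector $v$ and $\vartheta>0$, and write $\xi=\delta_ia^TX$ and $y=v^TX$. We have $|\vartheta\xi y|\le c_1^2\vartheta^2\xi^2+y^2/(4c_1^2)$ and $\cosh x\le1+x^2e^{|x|}$. Hence
\[
E_i\{\cosh(\vartheta\xi y)e^{-c_1^2\vartheta^2\xi^2}\}
\le1+\vartheta^2E_i\{\xi^2y^2e^{y^2/(4c_1^2)}\}\le e^{C\vartheta^2\delta_i^2}.
\]
Also $E_i\exp(\xi^2/c_1^2)\le2^{\delta_i^2}$ by Jensen's inequality. Recall that $\sum_iL_i\delta_i^2\le\ell$. Apply Markov's inequality, with a union bound over a $1/2$-net of the unit sphere of $\R^S$ of size at most $5^s$. With conditional probability at least $1-2e^{-x}$,
\[
\sum_{i,j}\xi_{ij}^2\le c_1^2(\ell+x),\qquad
\frac V2\le c_1^2\vartheta\sum_{i,j}\xi_{ij}^2+C\vartheta\ell+\frac{s\log5+x}{\vartheta}.
\]
Choosing $\vartheta^2=(s+x)/(\ell+x)$ gives $V\le C\sqrt{(\ell+x)(s+x)}$. Integrating this tail yields $\|V\|_{\ell,\cU}\le C\sqrt{\ell(s+\ell)}$, which proves (b).
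\end{proof}

The mean of the largest of $N$ nonnegative variables is at most $N^{1/q}$ times their largest $L^q$ norm. Part (a), with $q=2$ and with $q=\ell$, therefore gives
\begin{align}
E_\cU\{\|Z(0)_S\|_2+\|W_S\|_2\}&\le C\hat r\sqrt{s/k},\label{two}\\
E_\cU\{|Z(0)|_\infty+|W|_\infty\}&\le C\hat r\qquad\text{if }k=\ell.\label{inf}
\end{align}

The next proof adapts the truncation argument for restricted strong convexity \citep{NRWY}.

\begin{lemma}\label{L3}
There is a constant $\kappa>0$ with the following property. Let $\cV$ be a nonrandom set of unit vectors with $\hat r+E_\cU\sup_{v\in\cV}|v^TW|=o_p(1)$. Then w.h.p.
\[
v^T\{G(u)-G(u+hv)\}\ge\kappa\min(h,1)
\]
simultaneously for all $v\in\cV$, all $h>0$, and all $u=bv'$ with $0\le b\le1$ and $v'\in\cV$.
\end{lemma}

\begin{proof}
Each observation contributes a nonnegative term that is nondecreasing in $h$. So we may assume $h\le1$. Fix $A\ge1$, and put $A'=(1+4c_2)A$ and $m_A=\min_{|x|\le5A}\mu'(x)$. Let $I_i$ be the indicator of
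\[
|\eps|\le A,\qquad|X^T\beta^*|\le A,\qquad\delta_i\le1/A'.
\]
If $\inf\mu'>0$, omit the middle requirement and take $m_A=\inf\mu'$.

When $I_i=1$ and $|X^Tu|,|X^Tv|\le2A$, neither $\delta_i\eps_u$ nor $\delta_i\eps_{u+hv}$ is clipped. The contribution is then at least $\delta_im_Ah(X^Tv)^2$. Put
\[
\phi_1(x)=\min\{x^2,A(2A-|x|)_+\},\qquad\phi_2(x)=A(|x|-A)_+ .
\]
The difference $\phi_1(X^Tv)-\phi_2(X^Tu)$ is at most $(X^Tv)^2$. It is nonpositive if $|X^Tu|$ or $|X^Tv|$ exceeds $2A$. Therefore
\[
v^T\{G(u)-G(u+hv)\}\ge m_Ah\,\PP f,\qquad f_i=\delta_iI_i\{\phi_1(X^Tv)-\phi_2(X^Tu)\}.
\]

Clusters with $\delta_i\le1/A'$ satisfy $L_i\delta_i=t$. The others make up a fraction of at most $A'\hat r$. Further, $\phi_1(x)=x^2$ on $[-A,A]$ and $\phi_2(x)\le|x|^3/A$. The Cauchy--Schwarz and Chebyshev inequalities thus give
\[
\PB f\ge v^T\Gamma_nv-C/A-CA'\hat r,
\]
with $C$ independent of $A$. Both $\phi_1$ and $\phi_2$ are $2A$-Lipschitz and vanish at zero. Symmetrization and contraction give
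\[
E_\cU\sup_{u,v}|(\PP-\PB)f|\le CA\,E_\cU\sup_{v\in\cV}|v^TW|=o_p(1).
\]
Choose $A$ with $C/A\le1/(4c_1)$. By Lemma \ref{L1}, the claim holds with $\kappa=m_A/(2c_1)$.
\end{proof}

The last lemma is deterministic. Its contraction step follows the approach of \citet{FXZ} and \citet{FLSZ}. Put
\[
\|v\|_*=\|v\|_2+\|v\|_1/\sqrt s,\qquad
\cC=\{v:\|v\|_2=1,\ \|v\|_1\le5\sqrt s\},\qquad\rho=\min(1,\sqrt s\lambda).
\]

\begin{lemma}\label{L4}
Let $F$ be concave and differentiable, and let $\beta^\circ\in\R^S$. Suppose that
$v^T\{\nabla F(\beta^\circ)-\nabla F(\beta^\circ+hv)\}\ge\kappa\min(h,1)$ for all $v\in\cV$ and $h>0$.

(a) For weights $w_j\ge0$ put
\[
\Lambda(v)=v^T\nabla F(\beta^\circ)+\sum_{j\in S}w_j|v_j|-\sum_{j\notin S}w_j|v_j| .
\]
Let $0\le b<\kappa$. Suppose that every unit $v$ with $\Lambda(v)\ge0$ lies in $\cV$ and has $\Lambda(v)\le b$. Then $F(\beta)-\sum_jw_j|\beta_j|$ has a maximizer. Every maximizer other than $\beta^\circ$ has the form $\beta^\circ+hv$ with $v\in\cV$ and $0<h\le b/\kappa$.

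(b) Let $\cV=\cC$ and $\theta=\min(1,\kappa)/6$. Suppose that $\min_{j\in S}|\beta_j^\circ|\ge(a_0+1/\theta)\lambda$. Suppose also that $\nabla F(\beta^\circ)=\zeta+f$, where
\[
\zeta_S=0,\qquad|\zeta|_\infty\le\theta\lambda,\qquad|v^Tf|\le\eta\|v\|_*\ \text{ for all }v,\qquad\eta\le\theta\rho .
\]
If $\|\beta-\beta^\circ\|_2\le\rho$, then
\[
\|\LLA(F,\beta)-\beta^\circ\|_*\le6\|\beta-\beta^\circ\|_2/p+36\eta/\kappa .
\]
If in addition $\eta=0$, then $\LLA(F,\beta)=\beta^\circ$.
\end{lemma}

\begin{proof}
(a) Consider the objective along the ray $\beta^\circ+hv$, $h>0$. Its one-sided derivatives are at most $\Lambda(v)$, and at most $\Lambda(v)-\kappa\min(h,1)$ if $v\in\cV$. It therefore decreases strictly along the whole ray if $\Lambda(v)<0$, and for $h>b/\kappa$ otherwise. Compactness of the closed ball of radius $b/\kappa$ completes the argument.

(b) Consider one step \eqref{lla} with $\Delta=\|\beta^{\rm old}-\beta^\circ\|_2\le\rho$ and $w_j=p_\lambda'(|\beta_j^{\rm old}|)$. For $j\in S$, a positive $w_j$ requires $|\beta_j^{\rm old}-\beta_j^\circ|>\lambda/\theta$. Thus $\|w_S\|_2\le\theta\Delta$.

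Let $B=\{j\notin S:|\beta_j^{\rm old}|>\lambda\}$. Then $|B|\le\Delta^2/\lambda^2\le s$ and $\|\zeta_B\|_2\le\theta\Delta$. Outside $S\cup B$ we have $w_j=\lambda$. For unit $v$ put $y=\|v_{(S\cup B)^c}\|_1$, so that $\|v\|_1\le\sqrt{2s}+y$. Since $\eta/\sqrt s\le\theta\lambda$,
\[
\Lambda(v)\le2\theta\Delta+3\eta-(1-2\theta)\lambda y .
\]
Here $2\theta\Delta+3\eta\le5\theta\rho<\kappa$. If $\Lambda(v)\ge0$, then $y\le5\sqrt s/4$, and so $v\in\cC$. Part (a) gives
\[
\|\beta^{\rm new}-\beta^\circ\|_2\le\Delta/2+3\eta/\kappa\le\rho,\qquad
\|\beta^{\rm new}-\beta^\circ\|_*\le6\|\beta^{\rm new}-\beta^\circ\|_2 .
\]
Iterating $T$ times proves the first claim.

If $\eta=0$, the distance after $T-1$ steps is at most $2\sqrt s\lambda/p\le\lambda$. In the last step $w_S=0$ and $B$ is empty, so (a) applies with $b=0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Take $k=\ell$, $r=r_n(\ell)$ and $\nu=r\sqrt{1+s/\ell}+n^{-1/2}$. By (C5), both $\sqrt s\lambda_0$ and $\nu$ are $o(\rho)$. By \eqref{ids}, \eqref{inf} and (C4), Lemma \ref{L3} applies with $\cV=\cC$.

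\emph{Step 1: the initial estimator.} By \eqref{inf}, Lemma \ref{L1} and (C5), w.h.p.\ $|Z(0)|_\infty\le\lambda_0/2$ and $\|\bar G(0)\|_2\le\sqrt s\lambda_0/2$. For $F=Q_\ell$, $\beta^\circ=\beta^*$ and $w_j=\lambda_0$, every unit $v$ then satisfies
\[
\Lambda(v)\le2\sqrt s\lambda_0-\lambda_0\|v_{S^c}\|_1/2 .
\]
So $\Lambda(v)\ge0$ implies $v\in\cC$, and Lemma \ref{L4}(a) yields
\begin{equation}\label{init}
\|\tilde\beta-\beta^*\|_*=O_p(\sqrt s\lambda_0)=o_p(\rho).
\end{equation}

\emph{Step 2: the oracle estimator.} By \eqref{two} and Lemma \ref{L1}, $\|G(0)_S\|_2=O_p(\nu)$. Apply Lemma \ref{L4}(a) on $\R^S$ with zero weights. W.h.p., $Q_\ell$ has a maximizer $\beta^\circ=\beta^*+u^\circ$ over $\R^S$, and
\[
G(u^\circ)_S=0,\qquad\|u^\circ\|_2=O_p(\nu).
\]

\emph{Step 3: coordinatewise bounds.} Lemma \ref{L1} gives
\[
G(u^\circ)=-\Sigma u^\circ+y,\qquad y=Z(u^\circ)+b,\qquad\|b\|_2=O_p(r+n^{-1/2}+\nu^2).
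\]
Consequently
\[
u_S^\circ=\Sigma_{SS}^{-1}y_S,\qquad G(u^\circ)_j=y_j-\Sigma_{jS}\Sigma_{SS}^{-1}y_S\quad(j\notin S).
\]
Each of these $p$ coordinates has the form $a_j^Ty$ with a $\cU$-measurable vector $a_j$. On the eigenvalue event of Lemma \ref{L1}, which belongs to $\cU$, we have $\max_j\|a_j\|_2\le C$.

Lemma \ref{L2}(a) with $q=\ell$ gives $\max_j|a_j^TZ(0)|=O_p(r)$. Lemma \ref{L2}(b), with $R$ a large constant multiple of $\nu$, gives $\max_j|a_j^T\{Z(u^\circ)-Z(0)\}|=O_p(\nu^2)$. Since $\nu^2=O(\tau_n)$,
\[
|u^\circ|_\infty+|G(u^\circ)|_\infty=O_p(\tau_n)=o_p(\lambda).
\]

\emph{Step 4: conclusion.} Apply Lemma \ref{L4}(b) with $\zeta=G(u^\circ)$ and $\eta=0$. Its curvature hypothesis holds w.h.p.\ by Lemma \ref{L3} at $u=u^\circ$. The hypotheses on $\beta^\circ$ and $\zeta$ follow from Step 3 and $\lambda=o(d_n)$. Steps 1 and 2 give $\|\tilde\beta-\beta^\circ\|_2=o_p(\rho)$. Hence w.h.p.\ $\LLA(Q_\ell,\tilde\beta)=\beta^\circ$, and this vector has support $S$.\qed

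\subsection{Proof of Theorem \ref{T2}}

Take $k=s$. By \eqref{rprop} and (C4), $r_n(s)\le r_n(s\ell)\le\sqrt s\,r_n(\ell)\to0$. By \eqref{two}, Lemma \ref{L3} applies with $\cV$ the unit sphere of $\R^S$. Lemma \ref{L1} and \eqref{two} give
\[
\|G(0)_S\|_2=O_p\{n^{-1/2}+r_n(s)\}.
\]
By Lemma \ref{L4}(a) on $\R^S$, w.h.p.\ $Q_s$ has maximizers there, and all lie within $\|G(0)_S\|_2/\kappa$ of $\beta^*$. On the event $\hat S=S$, the estimator $\hat\beta$ is one of them. This proves \eqref{main} for any selector with $P(\hat S=S)\to1$.\qed

\subsection{Proof of Theorem \ref{T3}}

Put $r=r_n(\ell)$ and $u_m=\beta^{[m]}-\beta^*$. For the fold size $n'$ we have $r_{n'}(k)=r_n(kn/n')\le Cr_n(k)$, so the lemmas apply to each fold with the same rates. Step 1 above did not use $\tau_n=o(\lambda)$. Hence $\|u_0\|_*=o_p(\rho)$ by \eqref{init}.

\emph{Step 1: the Gram matrix.} On fold 0 let $k=\bar s\ell$. The matrix $\PB(\delta_iXX^T)$ differs from $\Gamma_n$ only through clusters with $L_i<t$. These have $\delta_i=1$, so the difference has spectral norm at most $C\hat r$.

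For unit $v$ and $v'$, apply Lemma \ref{L2}(a) to $f_i=\delta_i(v^TX)(X^Tv')$ with $q=k$. Take $1/4$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. They contain at most $(9p)^{2s}\le e^{5k}$ pairs. The conditional mean of the largest deviation over $s$-sparse unit pairs is therefore at most $C\hat r$.

Sort the coordinates of any $v$ by magnitude and group them in blocks of $s$. This writes $v$ as a sum of $s$-sparse vectors whose Euclidean norms total at most $\|v\|_*$. With Lemma \ref{L1} and \eqref{rprop}, we obtain
\begin{equation}\label{gram}
|v^T(\hat\Gamma-\Gamma)v'|\le\omega\|v\|_*\|v'\|_*\quad\text{for all }v,v',\qquad\omega=O_p(n^{-\gamma}).
\end{equation}
In particular, w.h.p.\ each $F_m$ satisfies the curvature hypothesis of Lemma \ref{L4} on $\cC$ with $\kappa=1/(2c_1)$. Also w.h.p., every principal submatrix of $\hat\Gamma$ indexed by a set $S\cup\{j\}$ has eigenvalues in $[c,C]$.

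\emph{Step 2: a linear comparison sequence.} The vector $u_{m-1}$ is independent of fold $m$, and $Eg(u)=-\Gamma u$ for the identity link. Let $Z_m$ be $Z(u_{m-1})$ computed on fold $m$ if $\|u_{m-1}\|_2\le1$, and zero otherwise. On the event $\|u_{m-1}\|_2\le1$, Lemma \ref{L1} gives
\[
G_m=-\Gamma u_{m-1}+Z_m+b_m,\qquad\|b_m\|_2=O_p(\tau_n^*).
\]
Set $D_0=0$. Define $D_m\in\R^S$ and $\zeta_m$ by
\[
\zeta_m=(\hat\Gamma-\Gamma)D_{m-1}+Z_m-\hat\Gamma D_m,\qquad(\zeta_m)_S=0 .
\]
The $j$th coordinates of $D_m$ and $\zeta_m$ involve only submatrices indexed by $S\cup\{j\}$. Each therefore has the form $\sum_{m'\le m}a_{m'}^TZ_{m'}$, where the $a_{m'}$ depend only on fold 0 and have norm at most $C$. Apply Lemma \ref{L2}(a) with $q=\ell$ to each fold, conditionally on the earlier folds. This gives
\begin{equation}\label{lin}
|D_m|_\infty+|\zeta_m|_\infty=O_p(r)=o_p(\lambda),\qquad\|D_m\|_2=O_p(\sqrt s\,r)=o_p(\rho).
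\end{equation}

\emph{Step 3: contraction.} Put $x_m=\|u_m-D_m\|_*$. Suppose that $x_{m-1}=o_p(\rho)$, which is true for $m=1$. Then $\|u_{m-1}\|_2\le1$ w.h.p., and
\[
\nabla F_m(\beta^*+D_m)=\zeta_m+b_m+(\hat\Gamma-\Gamma)(u_{m-1}-D_{m-1}).
\]
Apply Lemma \ref{L4}(b) with $\beta^\circ=\beta^*+D_m$ and $\eta=\|b_m\|_2+\omega x_{m-1}$. Both $\eta$ and the starting distance $\|u_{m-1}-D_m\|_2$ are $o_p(\rho)$. The remaining hypotheses follow from \eqref{gram}, \eqref{lin} and $\lambda=o(d_n)$. Since $\rho/p\le\lambda$ and $\tau_n^*=o(\lambda)$, we obtain
\[
x_m=o_p(\rho),\qquad x_m\le o_p(\lambda)+C\omega x_{m-1}.
\]
Thus $x_J=o_p(\lambda)+O_p(n^{-J\gamma})=o_p(\lambda)$, because $J\gamma\ge1/2$. By \eqref{lin}, $|u_J|_\infty=o_p(\lambda)$, and so $\hat S=S$ w.h.p. The proof of Theorem \ref{T2} now gives \eqref{main}.\qed

\subsection{Proof of Theorem \ref{T4}}

We use three testing bounds \citep[Chapter 2]{Tsy}, writing KL for Kullback--Leibler divergence.
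\begin{itemize}
\item Any test between two laws at divergence at most $K$ has maximal error at least $e^{-K}/4$.
\item \emph{Fano.} If $N$ laws each have divergence at most $K$ from a common law, the maximal identification error is at least $1-(K+\log2)/\log N$.
\item \emph{Assouad.} If neighbouring laws on $\{0,1\}^s$ have total variation distance at most $\alpha$, the maximal expected Hamming loss is at least $s(1-\alpha)/2$.
\end{itemize}

Divide each cluster into consecutive runs of $m_0$ identical observations, the last run possibly shorter. There are at most $2L$ runs, and a resample takes at most one member from each. Let $U$ include the cluster size. Given $U$, let the runs be i.i.d., with $X\sim N(0,I_p)$ and
\[
Y=\mu(X^T\beta^0)+h(U)\{\mu(X^T\beta)-\mu(X^T\beta^0)\}+\epsilon,
\]
where $\epsilon\sim N(0,1)$ is independent of $(X,U)$. Then (C1) holds. Model \eqref{model} holds with $\beta^*=\beta$ if $Eh=1$, and with $\beta^*=\beta^0$ if $Eh=0$. Suppose that
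\begin{equation}\label{adm}
(1+\sup|h|)\|\beta-\beta^0\|_2\le2 .
\end{equation}
Then $E(\eps^2\mid X,U)\le1+4c_2^2(v^TX)^2$ for a unit vector $v$, so (C2) holds for large $c_1$. All parameters used below have norm at most $\sqrt s\,d+1\le c_3$.

\emph{Family I.} Put $r=r_n(k)$, $U=M_1$ and $h=r^{-1}\min\{1,k/(nrL)\}$. This places the perturbation in the small clusters, where it is hardest to detect. It is a least favourable direction in the spirit of \citet{Don}. Equation \eqref{rate} gives $Eh=1$. Since $Lh\le k/(nr^2)$, we have $nE(Lh^2)\le k/r^2$. Condition \eqref{adm} holds whenever $\|\beta-\beta^0\|_2\le r$. For two such parameters, the laws of the whole sample satisfy
\begin{equation}\label{kl}
{\rm KL}(P_\beta,P_{\beta'})\le nE(Lh^2)\,c_2^2\|\beta-\beta'\|_2^2\le c_2^2k\|\beta-\beta'\|_2^2/r^2 .
\end{equation}

\emph{Family II.} Let $x=\|\beta-\beta^0\|_2\in(0,1]$. Take $U=(M_1,\xi)$, with $\xi\in\{-1,1\}$ independent of $M_1$, and $h=\xi/x$. Then \eqref{adm} holds. The choices $E\xi=x$ and $E\xi=0$ give the parameters $\beta$ and $\beta^0$. Even if the $\xi_i$ are revealed, the divergence of the first law from the second is at most $nx^2$. Every test therefore has maximal error at least $e^{-nx^2}/4$.

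\emph{Part (i).} If $d\le c\tau_n^*$, then $d\le2cr_n(\ell)$ or $d\le2cn^{-1/2}$.

In the first case use Family I with $k=\ell$, center $\beta^0=d1_{\{1,\dots,s-1\}}$, and parameters $\beta^0+d1_{\{j\}}$ for $j=s,\dots,p$. By \eqref{kl}, each has divergence at most $4c^2c_2^2\ell$ from $P_{\beta^0}$. Their number $N$ satisfies $N\ge5$ and $\log N\ge2\ell/3$. Fano's inequality gives an error of at least $1/2$ for small $c$.

In the second case use Family II with $\beta^0=d1_{\{1,\dots,s\}}$ and $\beta=d1_{\{2,\dots,s+1\}}$. Then $x^2=2d^2$, and the error is at least $e^{-8c^2}/4\ge1/5$ for small $c$.

\emph{Part (ii).} Fix $S$ and let $\beta^0=d1_S$. In Family II, increase one active coordinate by $x=n^{-1/2}/3$. Under one of the two laws, any estimator has error at least $x/2$ with probability at least $e^{-1/9}/4>1/5$.

Next use Family I with $k=s$ and $\beta=\beta^0+c'r_n(s)z/\sqrt s$, where $z\in\{0,1\}^S$ and $c'\le1$. By \eqref{kl}, neighbouring laws have divergence at most $(c_2c')^2$. For small $c'$, Pinsker's inequality bounds their total variation distance by $1/5$. Round $\hat\beta$ coordinatewise to obtain an estimator $\hat z$. By Assouad's lemma, its expected Hamming loss is at least $2s/5$ for some $z$. The loss never exceeds $s$, so it is at least $s/5$ with probability at least $1/4$. On that event $\|\hat\beta-\beta\|_2\ge c'r_n(s)/\sqrt{20}$.

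Taking the larger of the two bounds proves (ii).\qed

\begin{thebibliography}{99}\small
\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cai and Yuan(2011)]{CY} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
\bibitem[Catoni(2012)]{Cat} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem[Donoho(1994)]{Don} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem[Fan and Li(2001)]{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
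\bibitem[Fan et al.(2018)]{FLSZ} Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. \emph{Ann. Statist.} 46, 814--841.
\bibitem[Fan et al.(2014)]{FXZ} Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42, 819--849.
\bibitem[Hoffman et al.(2001)]{HSW} Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.
\bibitem[Jordan et al.(2019)]{JLY} Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lee et al.(2019)]{LKS} Lee, D., Kim, J. K. and Skinner, C. J. (2019). Within-cluster resampling for multilevel models under informative cluster size. \emph{Biometrika} 106, 965--972.
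\bibitem[Li(2026)]{Li26} Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.
\bibitem[Li et al.(2022)]{LCL} Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. \emph{J. Amer. Statist. Assoc.} 117, 1835--1846.
\bibitem[Liang and Zeger(1986)]{LZ} Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\bibitem[Loh and Wainwright(2017)]{LW} Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2455--2482.
\bibitem[Ma et al.(2025a)]{MWJa} Ma, Y., Wang, H. and Jiang, X. (2025a). Penalized quasi-likelihood for high-dimensional longitudinal data via within-cluster resampling. arXiv:2501.01021.
\bibitem[Ma et al.(2025b)]{MWJb} Ma, Y., Wang, H. and Jiang, X. (2025b). Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size. arXiv:2501.00839.
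\bibitem[Negahban et al.(2012)]{NRWY} Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statist. Sci.} 27, 538--557.
\bibitem[Pan et al.(2021)]{PSZ} Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. \emph{Electron. J. Statist.} 15, 3287--3348.
\bibitem[Sun et al.(2020)]{SZF} Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 254--265.
\bibitem[Tropp(2012)]{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang et al.(2012)]{WZQ} Wang, L., Zhou, J. and Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. \emph{Biometrics} 68, 353--360.
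\bibitem[Williamson et al.(2003)]{WDS} Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. \emph{Biometrics} 59, 36--42.
\bibitem[Ye et al.(2026)]{Ye} Ye, S., Zhang, C., Chen, Y., Wang, G. and Liang, Y. (2026). Cluster-induced target shift and synthetic approximation for high-dimensional clustered data. arXiv:2605.24587.
\bibitem[Zou and Li(2008)]{ZL} Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36, 1509--1533.
\end{thebibliography}
\end{document}
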